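# Near instance-optimal refinement of bounds-based approximations in convex-concave two-stage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

First and cross moment bounds on a two-stage stochastic linear program with fixed recourse are tightened by partitioning the domain of the random parameters. We give a randomized partitioning strategy that is optimal on every instance up to a polylogarithmic factor, assuming a fixed number $d$ of random parameters in a bounded rectangle and an everywhere finite recourse function. For any first-stage decision and any distribution, the expected number of cells and linear programs used to reach a gap $\varepsilon$ is $O(N^*\log^{2d+1}(M/\varepsilon))$. Here $M$ is a Lipschitz constant, and $N^*$ is the size of the best partition into rectangles or products of simplices, chosen with full knowledge of the instance. If the distribution has a density bounded above and away from zero, a similar guarantee holds for solving the whole program. The comparison is then with the smallest such partition whose lower approximation alone is $\varepsilon$-accurate. No strategy that cuts parallel to the coordinate axes has either property.

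*Keywords:* Stochastic programs with recourse; Saddle functions; Cross moment bounds; Partitioning strategies; Instance optimality

## 1. Introduction

A decision that is taken before uncertain data are observed, and corrected at a cost afterwards, is commonly modeled by the two-stage program with fixed recourse

$$Z^*:=\min_{x\in X}F(x),\qquad F(x):=c'x+E[\phi(x,\xi,\eta)],\tag{1}$$

where

$$\phi(x,\xi,\eta):=\min_y\{q(\eta)'y:\ Wy=h(\xi)-T(\xi)x,\ y\ge0\}.\tag{2}$$

Here $X\subset\mathbb R^{n_1}$ is a nonempty polytope, $W$ is an $m_2\times n_2$ matrix, and $h,T,q$ are affine. The vector $(\xi,\eta)$ has a distribution $P$ on $\Omega=[0,1]^K\times[0,1]^L$, with $K,L\ge1$ and $d:=K+L$. Its components may be dependent. The function $\phi$ is convex in $\xi$ and concave in $\eta$.

Bounds-based methods divide $\Omega$ into cells, bound the expectation on each cell from a few moments, and cut cells until the bounds are close; see Birge and Wets [4], Frauendorfer [12], and the survey of Maggioni and Spinelli [16]. Edirisinghe and Ziemba [9,10] developed the bounds that use first and cross moments. In [10] they proved convergence as the cells shrink and compared four cutting strategies numerically. They identified the choice of refinement procedure as the decisive part of the method.

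This raises the question of whether one procedure can do about as well as the best partition for the instance at hand. A worst-case convergence rate cannot answer it, since the best partition may have two cells for one instance and very many for another.

We answer the question affirmatively, up to logarithmic factors, in every fixed dimension. The strategy selects the cell with the largest weighted gap, as in [10]. It cuts that cell perpendicular to a difference of two subgradients of $\phi$, at a random position. The results are as follows.

(i) At any fixed $x$, for every $P$ and every tolerance, the strategy is within a polylogarithmic factor of the best partition (Theorem 4.4). The competing cells may be rectangles or products of simplices of any shape and orientation. They may overlap, and need not arise from successive cuts.

(ii) If $P$ has a density bounded above and away from zero, then (1) is solved, with a certified gap, using not many more recourse problems than there are cells in the best partition for the *lower* approximation alone. The loss is polylogarithmic in the accuracy and linear in $n_1$ (Theorem 5.1).

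(iii) Axis-parallel cuts can lose a power of $1/\varepsilon$. Also, a polynomial-time method cannot have a polylogarithmic ratio uniformly in $d$, unless $\mathsf P=\mathsf{NP}$ (Section 5.1).

Differences of dual solutions were used to choose a coordinate axis by Birge and Wets [4] and Frauendorfer and Kall [13]. Adaptive partition methods [11,19,20] form cells on which the dual solution is constant, which makes the lower bound exact at the current decision. They solve every scenario or use the parametric structure of (2).

The closest guarantees come from other fields. Daskalakis et al. [8] compare the chord algorithm with the best approximation of a convex curve in the plane. Binev and DeVore [3] obtain near-best approximation within a prescribed subdivision tree. Mirebeau and Cohen [17] show that greedy bisection is asymptotically optimal for smooth strictly convex functions of two variables. Clarkson [6] finds nearly smallest approximations of explicitly given polytopes. We know of no earlier refinement strategy that competes with all simplicial partitions, for nonsmooth convex or saddle functions and arbitrary distributions in higher dimension.

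Two ideas in the proof are borrowed. That a random cut rarely separates a small set is the basis of probabilistic metric decompositions [2]; see also the randomly placed splits in [7]. Our tiles are versions of Macbeath regions [15], whose role in economical coverings is studied in [1,21]. The additional ingredient is Lemma 3.1. It shows that one computable cutting direction is harmless to *all* sets on which the saddle function is nearly bi-affine, although these sets are unknown.

We assume throughout that $\phi(x,\xi,\eta)$ is finite for all $x\in X$ and $(\xi,\eta)\in\mathbb R^d$. We let $M>0$ be a Euclidean Lipschitz constant of every $\phi(x,\cdot)$ on $[-3d,3d]^d$. The strategy does not use $M$.

Under the assumptions of [10], namely complete recourse and finiteness on $\Omega$, finiteness everywhere can be arranged without changing $\phi$ on $\Omega$. Take $M_0$ at least the Lipschitz constant in $\eta$ on $\Omega$, and replace $\phi$ by

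$$\max_{\tilde\eta\in[0,1]^L}\{\phi(x,\xi,\tilde\eta)-M_0\|\eta-\tilde\eta\|_1\}.$$

By linear programming duality this is again of the form (2).

As in [10], the probability and the first and cross moments of a cell are taken to be available. We count cells and solutions of (2). The notation $a\lesssim b$ means that $a$ is at most a constant times $b$. The constant depends only on $d$, and on the parameters $\alpha$ and $\kappa$ where these occur.

Section 2 defines the benchmarks and the bounds. Section 3 describes the strategy, and Section 4 proves its near optimality at a fixed decision. Section 5 treats the program (1) and the limits of the result. Section 6 contains concluding remarks.

## 2. Bounds using first and cross moments

Fix $x\in X$ and write $f=\phi(x,\cdot)$. A function is *bi-affine* if it is affine in $\xi$ for fixed $\eta$, and affine in $\eta$ for fixed $\xi$. Its integral is determined by the mass, the first moments, and the cross moments $\int\xi_k\eta_l$.

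**Theorem 2.1** (Edirisinghe and Ziemba [9], [10, Lemma 3.1]). *Let $\nu$ be a finite measure on a product $S$ of two polytopes. The largest integral of $f$ over measures on $S$ with the same mass, first moments and cross moments as $\nu$ equals*

$$\inf\Big\{\int\psi\,d\nu:\ \psi\text{ bi-affine},\ \psi\ge f\text{ on }S\Big\}.$$

*Symmetrically, the smallest such integral is the supremum over bi-affine minorants.*

Accordingly, a *certificate of size $N$ and gap $\gamma$* consists of the following:

- a decomposition $P=P_1+\dots+P_N$ into nonnegative measures;
- for each $r$, a product $S_r\subset\Omega$ of a simplex in $\mathbb R^K$ and a simplex in $\mathbb R^L$, possibly of lower dimension, that carries $P_r$;
- bi-affine functions $\psi^L_r\le f\le\psi^U_r$ on $S_r$, with $\sum_r\int(\psi_r^U-\psi_r^L)\,dP_r\le\gamma$.

Let $N^*(x,\gamma)$ be the least size of a certificate with gap $\gamma$.

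A polytope in $\mathbb R^K$ with at most $m$ facets can be triangulated into at most $m^K$ simplices, by coning inductively from a vertex. Hence any $N$ rectangles, or other product cells with a bounded number of facets, on which the tight moment bounds differ by less than $\gamma$ give a certificate of size $O(N)$. In particular, $N^*$ is a lower bound, up to a constant, for every strategy in [10] and for the simplicial refinements in [12].

We also use a one-sided benchmark. Let $N^L(x,\gamma)$ be the least number of products of simplices $S_r$ that cover $\Omega$, have disjoint interiors, and admit bi-affine minorants $\psi_r$ with $\sum_r\int_{S_r}(f-\psi_r)\,dP\le\gamma$. This will be used only when $P$ has a density.

For $u\in\mathbb R^K$ and $v\in\mathbb R^L$, define the nonnegative second differences

$$D_uf(\xi,\eta):=f(\xi+u,\eta)+f(\xi-u,\eta)-2f(\xi,\eta),$$
$$D^vf(\xi,\eta):=2f(\xi,\eta)-f(\xi,\eta+v)-f(\xi,\eta-v).$$

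Both vanish on bi-affine functions.

**Lemma 2.2.** *Each of the four numbers $D_uf(\xi,\eta\pm v)$ and $D^vf(\xi\pm u,\eta)$ is at most $2D_uf(\xi,\eta)+2D^vf(\xi,\eta)$.*

**Proof.** The four numbers are nonnegative. In their sum the values $f(\xi\pm u,\eta\pm v)$ cancel, and what remains is exactly $2D_uf(\xi,\eta)+2D^vf(\xi,\eta)$. □

### 2.1. Bounds from $2d$ linear programs

Let $C=\Xi_C\times\Theta_C\subset\Omega$ be a product of full-dimensional polytopes, and choose $(a,b)\in C$. Cells may lack parts of their boundary, and geometric constructions refer to their closures.

Choose $e_1,\dots,e_K\in\Xi_C-\Xi_C$ with the largest absolute determinant. They can be found among differences of vertices. By Cramer's rule, every vector of $\Xi_C-\Xi_C$ has coordinates in $[-1,1]$ in this basis. Let $\xi^1,\dots,\xi^{2K}$ be the points $a\pm2Ke_k$, and let $\widehat\Xi$ be their convex hull. Then $\widehat\Xi$ is symmetric about $a$ and contains $a+2(\Xi_C-\Xi_C)$.

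For $\xi=a+\sum_kt_ke_k$, give the point $a\pm2Ke_k$ the weight $(1\pm t_k/2)/(2K)$. These weights $w_i(\xi)$ are affine, are nonnegative on $\Xi_C$, sum to one, and satisfy $\sum_iw_i(\xi)\xi^i=\xi$. Construct $\eta^j$, $\widehat\Theta$ and $\tilde w_j(\eta)$ from $\Theta_C$ and $b$ in the same way.

Solve (2) at the $2d$ points $(\xi^i,b)$ and $(a,\eta^j)$, with a fixed rule for ties.

- At $(\xi^i,b)$ we obtain a primal solution $y^i$ and, from a dual solution, a subgradient $p^i$ of $f(\cdot,b)$.
- At $(a,\eta^j)$ we obtain a dual solution $\pi^j$ and, from a primal solution, a supergradient $r^j$ of $f(a,\cdot)$.

All $p^i$ and $r^j$ have norm at most $M$. Define

$$\psi_C^U:=\sum_iw_i(\xi)\,q(\eta)'y^i,\qquad \psi_C^L:=\sum_j\tilde w_j(\eta)\,(\pi^j)'[h(\xi)-T(\xi)x].\tag{3}$$

On $C$, the vector $\sum_iw_iy^i$ is primal feasible and $\sum_j\tilde w_j\pi^j$ is dual feasible. Thus $\psi_C^L\le f\le\psi_C^U$ there. Upper bounds built from solutions along opposite directions go back to Birge and Wets [5].

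Write $\operatorname{wid}(A;g):=\max_A g'z-\min_A g'z$. The *nonlinearity* of the cell is

$$\Delta(C):=\max\Big\{\max_{i,i'}\operatorname{wid}(\Xi_C;p^i-p^{i'}),\ \max_{j,j'}\operatorname{wid}(\Theta_C;r^j-r^{j'})\Big\}.\tag{4}$$

**Lemma 2.3.** *Put $\Delta=\Delta(C)$. For every $i$ and $j$,*

$$0\le f(\xi,b)-f(\xi^i,b)-(p^i)'(\xi-\xi^i)\le4K\Delta\qquad(\xi\in\widehat\Xi),\tag{5}$$
$$0\le f(a,\eta^j)+(r^j)'(\eta-\eta^j)-f(a,\eta)\le4L\Delta\qquad(\eta\in\widehat\Theta).\tag{6}$$

*Moreover, $\psi^U_C-\psi^L_C\le64d\Delta$ on $C$.*

**Proof.** The middle expression in (5) is nonnegative and convex, so its maximum is attained at some $\xi^{i'}$. There it is at most $(p^{i'}-p^i)'(\xi^{i'}-\xi^i)$. Since $\xi^{i'}-\xi^i\in4K(\Xi_C-\Xi_C)$, this proves (5). Exchanging $\xi$ and $\eta$ and replacing $f$ by $-f$ gives (6).

Consequently, second differences of $f(\cdot,b)$ within $\widehat\Xi$ are at most $8K\Delta$, and those of $f(a,\cdot)$ within $\widehat\Theta$ are at most $8L\Delta$. Let $(\xi,\eta)\in C$ and $v=\eta-b$. Lemma 2.2 at $(a,b)$ gives

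$$D^vf(\xi^i,b)\le16d\Delta,\qquad D_uf(a,\eta)\le16d\Delta\quad(u\in\widehat\Xi-a).\tag{7}$$

The function $q(\cdot)'y^i-f(\xi^i,\cdot)$ is nonnegative and vanishes at $b$. Its values at $b\pm v$ sum to $D^vf(\xi^i,b)$, so its value at $\eta$ is at most $16d\Delta$.

By the same argument, $f(\cdot,\eta)$ exceeds a supporting affine function at $a$ by at most $16d\Delta$ on $\widehat\Xi$. Hence $\sum_iw_i(\xi)f(\xi^i,\eta)-f(\xi,\eta)\le16d\Delta$.

Adding the two estimates gives $\psi_C^U-f\le32d\Delta$. The estimate for $f-\psi_C^L$ is symmetric. □

## 3. The partitioning strategy

Successive cuts arrange the cells in a binary tree with root $\Omega$. Each cell uses the best bounds available from itself and its ancestors $C'$:

$$U(C):=\min_{C'\supseteq C}\int_C\psi^U_{C'}\,dP,\qquad L(C):=\max_{C'\supseteq C}\int_C\psi^L_{C'}\,dP.$$

These require only the moments of $C$. Their sums over a partition bound $Ef$ and improve monotonically under cuts. Put

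$$\gamma(C):=U(C)-L(C),\qquad \bar\Delta(C):=\min_{C'\supseteq C}\Delta(C').$$

By Lemma 2.3,

$$0\le\gamma(C)\le64d\,P(C)\,\bar\Delta(C).\tag{8}$$

**Outline of the strategy.** Start with the single cell $\Omega$, and repeat while the total gap $\sum_C\gamma(C)$ exceeds the tolerance.

- *Step 1.* Select a cell $C$ with the largest $\gamma(C)$.
- *Step 2.* Let $g$ be a difference $p^i-p^{i'}$ or $r^j-r^{j'}$ that attains the maximum in (4).
- *Step 3.* In the first case, draw $t$ uniformly from the middle third of the range of $g'\xi$ over $\Xi_C$, and divide $C$ into its parts with $g'\xi\le t$ and $g'\xi>t$. In the second case, do the same with $\eta$ and $\Theta_C$.
- *Step 4.* Solve the $2d$ linear programs of Section 2.1 for each new cell.

The cells remain products of polytopes, and the bounds are valid for every outcome of the draws.

For the analysis, imagine that every cell with $\Delta(C)>0$ is cut, with independent draws. This defines a random tree that does not depend on $P$. Step 1 only decides which part of it is explored.

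**Lemma 3.1.** *Let $z\in C$, let $u\in\mathbb R^K$ be arbitrary, and suppose $D_uf(z)\le\tau$. Then for all $i,i'$,*

$$|(p^i-p^{i'})'u|\le2\tau+104d\,\Delta(C).$$

*Likewise, $D^vf(z)\le\tau$ implies $|(r^j-r^{j'})'v|\le2\tau+104d\,\Delta(C)$.*

**Proof.** Write $z=(\xi,\eta)$, $u_0=\xi-a$, $v_0=b-\eta$, and $\Delta=\Delta(C)$.

By (7), $D_{u_0}f(a,\eta)\le16d\Delta$. The points $\eta\pm v_0$ lie in $b+2(\Theta_C-\Theta_C)\subset\widehat\Theta$, so (6) gives $D^{v_0}f(a,\eta)\le8d\Delta$. Lemma 2.2 at $(a,\eta)$ therefore yields

$$D^{v_0}f(\xi,\eta)\le48d\Delta.$$

A second application, at $(\xi,\eta)$ with shifts $u$ and $v_0$, yields

$$D_uf(\xi,b)\le2\tau+96d\Delta.$$

The subgradient inequalities hold on all of $\mathbb R^K$. Combining them with (5) at $\xi$ gives

$$f(\xi+u,b)\ge f(\xi,b)-4d\Delta+(p^i)'u,$$
$$f(\xi-u,b)\ge f(\xi,b)-4d\Delta-(p^{i'})'u.$$

Add these, and then exchange $i$ and $i'$, to obtain the first claim. The second is symmetric. □

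The vector $u$ may be much longer than the cell. Thus a long, thin set on which $f$ is nearly bi-affine is narrow in the direction of the cut, wherever it meets $C$.

**Lemma 3.2.** *If $\bar\Delta(C)\ge\tau>0$, then the depth of $C$ is $\lesssim\ln(3+M/\tau)$.*

**Proof.** Put $\rho=\tau/(12M)$, and let $A^\rho$ denote the closed $\rho$-neighborhood of a set $A$. Consider an ancestor $C'$ of $C$ whose factor $A$ is cut with normal $g$. Since $\|g\|\le2M$ and $\operatorname{wid}(A;g)\ge\tau$, the Euclidean width $w$ of $A$ in this direction is at least $6\rho$.

The set $A^\rho$ has width $w+2\rho\le4w/3$. The $\rho$-neighborhood of either part of $A$ misses a cap of $A^\rho$ of depth $w/3$. That cap contains a copy of $A^\rho$ scaled by $1/4$.

Each cut therefore multiplies $\operatorname{vol}(\Xi_{C'}^\rho)\operatorname{vol}(\Theta_{C'}^\rho)$ by at most $1-4^{-d}$. This product starts below $(1+2\rho)^d$ and is always $\gtrsim\rho^d$. □

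## 4. Near optimality at a fixed decision

Fix $\varepsilon>0$ and put $\Lambda:=\ln(3+M/\varepsilon)$.

Call a set $R\subset\Omega$ *$(n,\tau)$-flat* if

$$D_uf(z)\le\tau\quad\text{and}\quad D^vf(z)\le\tau\qquad\text{whenever }z,z_1,z_2\in R\text{ and }(u,v)=n(z_1-z_2).$$

We first show that the strategy competes with any cover by flat sets. We then convert certificates into such covers.

### 4.1. Counting the cuts

**Proposition 4.1.** *For each $\alpha\ge1$ there is an integer $n\lesssim\Lambda$, depending only on $d$, $\alpha$ and $M/\varepsilon$, with the following property. Suppose $P=\sum_{i=1}^JP_i$, where $P_i$ is carried by a nonempty $(n,\tau_i)$-flat set $R_i$, and*

$$\sum_iP_i(\Omega)\tau_i\le\alpha\varepsilon.$$

*Then the expected number of cuts made before the total gap is at most $\varepsilon$ is $\lesssim J\Lambda$.*

**Proof.** By Lemma 3.2 there is an integer $H\ge1$, with $H\lesssim\Lambda$, such that every cell with $\bar\Delta\ge\varepsilon/(256d)$ has depth less than $H$. Set

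$$n:=\lceil1848\,d\alpha H\rceil,\qquad\hat\tau_i:=\frac{\tau_i/\alpha+\varepsilon}{256d}.$$

A cell $C$ is *active for $i$* if it meets $R_i$ and $\bar\Delta(C)>\hat\tau_i$. It is *active* if it is active for some $i$. Active cells have depth less than $H$. The ancestors of a cell active for $i$ are also active for $i$.

*Inactive cells.* If $C$ is inactive, then $\bar\Delta(C)\le\hat\tau_i$ whenever $P_i(C)>0$. By (8), any family of disjoint inactive cells satisfies

$$\sum_C\gamma(C)\le64d\sum_i\hat\tau_iP_i(\Omega)\le\varepsilon/2.\tag{9}$$

*Active cells.* Let $C$ be active for $i$, so that $\tau_i\le256d\alpha\Delta(C)$. Apply Lemma 3.1 at a point of $C\cap R_i$. The linear form used to cut $C$ varies over $R_i$ by at most

$$\frac{2\tau_i+104d\Delta(C)}n\le\frac{616d\alpha\Delta(C)}n.$$

The position of the cut is uniform on an interval of length $\Delta(C)/3$. Given all cuts at smaller depths, the probability that both children of $C$ meet $R_i$ is therefore at most $1/H$.

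Form a subtree by starting from the root and giving each cell that is active for $i$ those children that meet $R_i$. Such a cell has one or two children in the subtree, and has two with conditional probability at most $1/H$. Each level thus multiplies the expected number of leaves by at most $1+1/H$. The subtree has depth at most $H$, so its number of leaves $Y_i$ satisfies

$$EY_i\le(1+1/H)^H<3.$$

Any family of disjoint cells active for $i$ has at most $Y_i$ members. Hence any family of disjoint active cells has at most

$$Y:=\min\Big\{\sum_iY_i,\ 2^H\Big\}$$

members, and $EY\le3J$.

*The cells that are cut.* Fix the outcome of all draws, and put $\delta=\varepsilon/(2Y)$. While the total gap exceeds $\varepsilon$, (9) shows that the active cells of the current partition contribute more than $\varepsilon/2$. Step 1 then selects a cell with $\gamma(C)>\delta$.

By (8), this cell has $\bar\Delta(C)>\varepsilon2^{-H}/(128d)$. By Lemma 3.2, its depth is $\lesssim\Lambda$.

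Cells of equal depth are disjoint. At each depth there are at most $Y$ active cells and, by (9), at most $Y$ inactive cells with $\gamma(C)>\delta$. The number of cuts is thus $\lesssim Y\Lambda$. Taking expectations completes the proof. □

### 4.2. From certificates to flat sets

Let $S\subset\Omega$ be a product of two simplices. Denote the barycentric coordinates in the two factors by $\lambda_i(z)$ and $\mu_j(z)$. For $z\in S$ and $0<\rho\le1$, put

$$\mathcal M_\rho(z):=\{z'\in S:\ |\lambda_i(z')-\lambda_i(z)|\le\rho\lambda_i(z),\ \ |\mu_j(z')-\mu_j(z)|\le\rho\mu_j(z)\ \ \forall i,j\}.$$

This is a product of convex sets symmetric about $z$, and $\mathcal M_\rho(z)-z=\rho(\mathcal M_1(z)-z)$.

Let $\psi\le f$ be bi-affine on $S$, and define

$$G:=f-\psi\ge0,\qquad G^\sharp(z):=\max_{\mathcal M_{1/4}(z)}G.$$

Fix an integer $n\ge1$ and a number $0<\theta\le1/(3nd^{3/2})$. Call a barycentric coordinate *small* if it is below $\theta$. Obtain $z^\circ$ from $z$ by transferring, in each factor, all small coordinates to the largest one, with ties broken by index.

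**Lemma 4.2.** *The set $S$ can be partitioned into $\lesssim(n\ln(1/\theta))^d$ Borel sets $R$, on each of which the same coordinates are small. For every $z_0\in R$, the set $R$ is $(n,\tau)$-flat with*

$$\tau=\min\{2G^\sharp(z_0^\circ),\ 2M\sqrt d\}+8d^{3/2}Mn\theta.$$

**Proof.** Put $\sigma=1/(8(d+1)n)$. Classify the points of the first simplex as follows. Record the index $i_0$ of the largest coordinate. For each other index, record whether the coordinate is small, and if it is not, which interval $[\theta(1+\sigma)^k,\theta(1+\sigma)^{k+1})$ contains it. Do the same in the second simplex, and let the sets $R$ be the nonempty products of classes. Their number is as stated.

For $z_0,z_1,z_2\in R$ we have

$$|\lambda_i(z_1^\circ)-\lambda_i(z_2^\circ)|\le(d+1)\sigma\,\lambda_i(z_0^\circ)\quad\text{for all }i.\tag{10}$$

For small coordinates both sides vanish. For the other $i\ne i_0$, the left side is at most $\sigma\lambda_i(z_0)$. For $i_0$ it is at most the sum of these bounds, hence at most $\sigma$, while $\lambda_{i_0}(z_0^\circ)\ge1/(d+1)$. The same estimate holds for $\mu$.

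Let $z\in R$, and put $(u,v)=n(z_1-z_2)$ and $(u^\circ,v^\circ)=n(z_1^\circ-z_2^\circ)$. Since $(n+1)(d+1)\sigma\le1/4$, (10) places all five points

$$z^\circ,\qquad z^\circ\pm(u^\circ,0),\qquad z^\circ\pm(0,v^\circ)$$

in $\mathcal M_{1/4}(z_0^\circ)$. The functions $f$ and $G$ have the same second differences, and $G\ge0$. So $D_{u^\circ}f(z^\circ)$ and $D^{v^\circ}f(z^\circ)$ are at most $2G^\sharp(z_0^\circ)$. They are also at most $2M\sqrt d$, because the five points lie in $\Omega$.

Finally, $\|z-z^\circ\|\le d^{3/2}\theta$ throughout $S$. Restoring $z,u,v$ moves the central point by at most this amount, and the other four by at most $(2n+1)d^{3/2}\theta\le1$. Each second difference changes by at most $8d^{3/2}Mn\theta$. □

**Lemma 4.3.** *(a) If $\psi^U\ge f$ is bi-affine on $S$, then $G^\sharp(z^\circ)\lesssim(\psi^U-\psi)(z)$ for all $z\in S$.*

*(b) If $S$ has full dimension, then $\int_SG^\sharp\,dz\le2^{d+1}3^d\int_SG\,dz$.*

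**Proof.** (a) We have $G\le\psi^U-\psi=\sum_{i,j}\lambda_i\mu_j\beta_{ij}$, where the vertex values $\beta_{ij}$ are nonnegative. Every $z'\in\mathcal M_{1/4}(z^\circ)$ satisfies $\lambda_i(z')\le\frac54(d+1)\lambda_i(z)$, and likewise for $\mu$. The claim follows term by term.

(b) Let $z$ be an interior point, and write $\mathcal M_{1/2}(z)=z+A\times B$. Use coordinates centered at $z$, and take $u\in A/2$ and $v\in B/2$.

For each $\eta\in B$, convexity bounds $G(u,\eta)$ by the average of $G(\cdot,\eta)$ over $u+A/2$. This is at most $2^K$ times its average over $A$.

Concavity and nonnegativity give $G(u,\cdot)\ge G(u,v)/2$ on $(v+B)/2$. Hence $G(u,v)$ is at most $2^{L+1}$ times the average of $G(u,\cdot)$ over $B$. Together these give

$$G^\sharp(z)\le\frac{2^{d+1}}{\operatorname{vol}\mathcal M_{1/2}(z)}\int_{\mathcal M_{1/2}(z)}G(z')\,dz'.\tag{11}$$

If $z'\in\mathcal M_{1/2}(z)$, the ratios of the barycentric coordinates of $z'$ to those of $z$ lie in $[1/2,3/2]$. Therefore $z\in\mathcal M_1(z')$, and

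$$\operatorname{vol}\mathcal M_{1/2}(z)\ge\operatorname{vol}\mathcal M_{1/3}(z')=3^{-d}\operatorname{vol}\mathcal M_1(z').$$

Integrate (11) over $z$ and exchange the order of integration. □

We say that $P$ is *$\kappa$-regular* if it has a positive density on $\Omega$ whose supremum is at most $\kappa$ times its infimum.

**Theorem 4.4.** *Fix $\alpha\ge1$. For every $x\in X$ and $\varepsilon>0$, consider the expected number of cells, and of linear programs (2), that the strategy uses to bring the total gap to at most $\varepsilon$.*

*(a) For every distribution $P$ on $\Omega$, this number is*

$$\lesssim N^*(x,\alpha\varepsilon)\,\ln^{2d+1}(3+M/\varepsilon).$$

*(b) If $P$ is $\kappa$-regular, it is also*

$$\lesssim N^L(x,\alpha\varepsilon)\,\ln^{2d+1}(3+M/\varepsilon).$$

*The constants depend only on $d$ and $\alpha$, and in (b) on $\kappa$.*

**Proof.** For the moment let $n$ be arbitrary, and take

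$$\theta=\min\{1,\varepsilon/M\}/(3nd^{3/2}).$$

Then the last term in Lemma 4.2 is at most $3\varepsilon$. For each set $R$ of that lemma, let $\tau_R$ be the infimum of the stated value over $z_0\in R$. The set $R$ is $(n,\tau_R)$-flat.

(a) Take a certificate of size $N=N^*(x,\alpha\varepsilon)$. Apply Lemma 4.2 to each $S_r$ with $\psi=\psi_r^L$, and restrict $P_r$ to the resulting sets. By Lemma 4.3(a),

$$\sum_r\sum_RP_r(R)\tau_R\lesssim\sum_r\int(\psi_r^U-\psi_r^L)\,dP_r+\varepsilon\lesssim\varepsilon.$$

(b) Take a partition of size $N=N^L(x,\alpha\varepsilon)$, and discard its null cells. Apply Lemma 4.2 to each remaining $S_r$ with its minorant $\psi_r$.

On a set $R$ without small coordinates, $z^\circ=z$. By Lemma 4.3(b) and regularity, these sets contribute

$$\sum P(R)\tau_R\lesssim\sum_r\int_{S_r}(f-\psi_r)\,dP+\varepsilon\lesssim\varepsilon.$$

The points with a small coordinate occupy a fraction $\lesssim\theta$ of the volume of each $S_r$. Their total probability is therefore $\lesssim\theta$, and the remaining sets contribute $\lesssim M\theta+\varepsilon\lesssim\varepsilon$.

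In both cases the total is at most $\alpha'\varepsilon$, for a constant $\alpha'\ge1$ that does not depend on $n$. Now choose $n\lesssim\Lambda$ from Proposition 4.1 with this $\alpha'$. Then $\ln(1/\theta)\lesssim\Lambda$, so the number of flat sets is $J\lesssim N\Lambda^{2d}$. The expected number of cuts is $\lesssim N\Lambda^{2d+1}$. Each cut adds one cell and requires $4d$ linear programs. □

The proof uses the cell bounds only through (8). It therefore remains valid for the number of cells if tighter bounds are used in Step 1 and in the stopping test. This includes the bounds implemented in [10]. Their upper bound is tighter by Theorem 2.1. Their lower bound [10, Eq. (12)] dominates every feasible dual rule affine in $\eta$, by weak duality.

**Corollary 4.5.** *Suppose that $B$ bases of (2) include an optimal one at every point of $\Omega$. For every $P$, the expected number of cells needed to reach gap $\varepsilon$ is*

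$$\lesssim B\,(m_2+2K)^K(n_2+2L)^L\ln^{2d+1}(3+M/\varepsilon).$$

**Proof.** The part of $\Omega$ where a basis is primal and dual feasible is a product of polytopes, defined by at most $m_2+2K$ and $n_2+2L$ inequalities. The function $f$ is bi-affine there. Triangulating these products gives a certificate with gap zero. Apply Theorem 4.4(a). □

For every fixed recourse problem, then, the expected number of cells grows only polylogarithmically in $1/\varepsilon$. When $B$ is very large, Theorem 4.4 still compares the strategy with the best partition at the accuracy actually requested.

## 5. Solving the stochastic program

Let $N^\circ(\varepsilon)$ be the least number of cells in a partition of $\Omega$ into products of simplices for which the tight lower bound $\phi_L$ of Theorem 2.1 satisfies

$$\min_{x\in X}\{c'x+\phi_L(x)\}\ge Z^*-\varepsilon.$$

Any such partition on which the method of [10] could stop with gap $\varepsilon$ has this property. Rectangles are again covered up to a constant factor. The benchmark makes no demand on the upper bound, and it may use a solution of (1).

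We combine the strategy with the center-of-gravity method, building a fresh partition at each trial decision. The certification argument follows the pattern of Nemirovski et al. [18].

Suppose the strategy has been run at $x$. Leave $x$ free in the minorants (3) that attain the values $L(C)$. This gives an affine function $\ell$ with

$$\ell\le F\ \text{on }X,\qquad\ell(x)=c'x+\sum_CL(C),$$

because dual feasibility does not depend on $x$.

Let $Z_U$ be the least upper value $c'x+\sum_CU(C)$ found so far. Let $Z_L$ be the minimum over $X$ of the maximum of all functions $\ell$ found so far. Initialize both with the single cell $\Omega$ at any point of $X$.

**Outline of the solution method.** While $Z_U-Z_L>\varepsilon$, begin a *phase* with $\beta=(Z_U-Z_L)/4$ and $X'=X$. Repeat the following until $Z_U-Z_L\le2\beta$.

- *Step 1.* Let $x$ be the center of gravity of $X'$.
- *Step 2.* Run the strategy at $x$, starting from $\Omega$, until the gap is at most $\beta$ or $\ell(x)\ge Z_U$.
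- *Step 3.* Update $Z_U$ and $Z_L$, and replace $X'$ by $\{x'\in X':\ell(x')\le\ell(x)\}$.

Let $\Gamma$ be the largest of $M$, $\max_XF-Z^*$, and the initial value of $Z_U-Z_L$.

**Theorem 5.1.** *The method returns $\hat x\in X$ and bounds*

$$Z_L\le Z^*\le F(\hat x)\le Z_U\le Z_L+\varepsilon.$$

*The expected number of recourse problems solved is*

$$\lesssim n_1\,N\,\ln^{2d+3}(3+\Gamma/\varepsilon),$$

*where*

*(a) for arbitrary $P$, one may take $N=\max_{x\in X}N^*\big(x,\ \varepsilon+F(x)-Z^*\big)$;*

*(b) for $\kappa$-regular $P$, one may take $N=N^\circ(\varepsilon)$.*

**Proof.** The bounds are valid by construction, with $\hat x$ the decision that attains $Z_U$. Each phase at least halves their difference, so there are $\lesssim\ln(3+\Gamma/\varepsilon)$ phases. In every phase $\beta>\varepsilon/4$.

*Length of a phase.* After Step 3 we have $\ell(x)\ge Z_U-\beta$, whichever test ended Step 2. If $\ell$ is constant on $X$, the phase ends. Otherwise we use Grünbaum's theorem [14]: a halfspace whose boundary contains the center of gravity of a convex body contains at most a fraction $1-1/e$ of its volume. Volumes are taken in the affine hull of $X$.

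Put $s=\beta/(2\beta+\Gamma)$. After $\lesssim n_1\ln(3+\Gamma/\varepsilon)$ steps, $\operatorname{vol}X'<s^{\dim X}\operatorname{vol}X$. Let $m$ be the current maximum of the functions $\ell$, and let $x_m$ minimize it on $X$. Some point $x'\in x_m+s(X-x_m)$ has been discarded. Since $m$ is convex and $m\le F$,

$$Z_U-\beta\le m(x')\le(1-s)Z_L+s\max_XF.$$

It follows that $(1-s)(Z_U-Z_L)\le\beta+s\Gamma$, which is $Z_U-Z_L\le2\beta$. So the phase has ended.

*Cost of a step.* Step 2 stops no later than when the gap reaches

$$\beta':=\max\{\beta,\ F(x)-Z_U\}.$$

Throughout the phase $Z_U\le Z^*+4\beta$. Hence $F(x)-Z^*\le5\beta'$, and

$$2\varepsilon+F(x)-Z^*\le13\beta'.\tag{12}$$

In case (a), this gives $N^*(x,13\beta')\le N$.

In case (b), the partition that defines $N^\circ(\varepsilon)$ satisfies

$$E\phi(x,\cdot)-\phi_L(x)\le F(x)-Z^*+\varepsilon\qquad\text{for every }x\in X.$$

By Theorem 2.1, it admits minorants with total error at most $F(x)-Z^*+2\varepsilon$. Thus $N^L(x,13\beta')\le N$ by (12).

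Apply Theorem 4.4 with $\alpha=13$ and tolerance $\beta'$, conditionally on the earlier steps. The expected cost of the step is $\lesssim N\ln^{2d+1}(3+\Gamma/\varepsilon)$. Multiplying by the bound on the number of steps proves the theorem. □

### 5.1. Limits of refinement

Oblique cuts cannot be dispensed with.

**Proposition 5.2.** *Let $K=2$, $L=1$, $f=|\xi_1-\xi_2|$, and let $P$ be uniform. Two products of simplices give gap zero. Every partition into $N$ axis-parallel rectangles has a lower bound in error by at least $1/(3N^2)$.*

**Proof.** For the first claim, cut along $\xi_1=\xi_2$.

For the second, fix $\eta$. The rectangles of this slice meet the diagonal in segments whose projections on an axis have lengths $t_r$, with $\sum_rt_r\ge1$. The $r$-th rectangle contains the square of side $t_r$ spanned by its segment.

An affine minorant of $f$ is nonpositive at the center of that square, so its integral over the square is nonpositive. The integral of $f$ over the square is $t_r^3/3$. The error in the slice is thus at least $\sum_rt_r^3/3\ge1/(3N^2)$. Integrate over $\eta$. □

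On this instance every axis-parallel strategy needs at least $(3\varepsilon)^{-1/2}$ cells. The strategy of Section 3 uses $O(\log^7(1/\varepsilon))$ in expectation.

Some dependence on the dimension is also unavoidable for efficient methods.

**Proposition 5.3.** *Let $s>0$, let $K$ be part of the input, and let $P$ be given by a list of scenarios. Unless $\mathsf P=\mathsf{NP}$, no deterministic polynomial-time algorithm always returns a certificate with gap below $K^{-2}$ and size at most $K^{1-s}N^*(x,0)$. This holds even for instances with $M$ polynomial in $K$.*

**Proof.** Given a graph on $K$ vertices with edge set $\mathcal E$, take

$$f=\sum_{\{k,l\}\in\mathcal E}\max\{\xi_k,\xi_l\}.$$

This is the value of a linear program of the form (2). Let $P$ be uniform on the $K$ unit vectors, with $\eta=0$. The function $f$ is linear on the simplex spanned by any independent set, so $N^*(x,0)$ is at most the chromatic number.

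Conversely, take a certificate of size $N\le K$ and gap below $K^{-2}$. Color each vertex by an index $r$ for which $P_r$ gives its scenario mass at least $1/(NK)\ge K^{-2}$. If $P_r$ has masses $m_1,\dots,m_K$, evaluating the minorant at their mean gives

$$\int(f-\psi_r^L)\,dP_r\ge\sum_{\{k,l\}\in\mathcal E}\min\{m_k,m_l\}.$$

Adjacent vertices therefore have different colors. If $N>K$, an $N$-coloring is trivial.

The algorithm would thus approximate the chromatic number within $K^{1-s}$, which is NP-hard by Zuckerman [22]. □

## 6. Concluding remarks

In fixed dimension, one local strategy comes within a polylogarithmic factor of the best partition for every recourse function and distribution considered here. It needs only $2d$ recourse problems per cell, together with the cell's probability and its first and cross moments. For regular distributions, certifying a solution of (1) takes few more recourse problems than the best lower approximation has cells.

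The constants in the proofs grow rapidly with $d$, and we make no claim about running times on practical instances. Theorem 5.1 counts recourse problems only, and not the work of computing moments or centers of gravity.

Three questions remain open. We have not determined the smallest possible power of the logarithm, or whether a constant ratio is attainable. We do not know whether the random positions can be replaced by deterministic ones. Finally, the comparison with $N^\circ(\varepsilon)$ is proved only for regular distributions; for finite scenario sets, the whole-program guarantee is that of Theorem 5.1(a).
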